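\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\begin{center}
\textbf{THREE SHARP SMOOTHNESS THRESHOLDS FOR A COVARIANCE CRITERION IN THE THEORY OF TIME-DEPENDENT L-STATISTICS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\begin{center}
\textbf{Abstract}
\end{center}

\noindent The expansion of a time-dependent L-statistic contains the process
\begin{equation}
\beta_n(t)=\frac1{\sqrt n}\sum_{j=1}^n\{F_{t,n}(U_j(t))-U_j(t)\}\varphi_t(U_j(t)). \tag{A}
\end{equation}
Here the $U_j$ are independent copies of a process with uniform marginals, $F_{t,n}$ is their empirical distribution function at time $t$, and $\varphi_t$ is a bounded score. Lo stated that (A) converges weakly in the uniform norm under a Kolmogorov condition, of exponent $1+r$, on its limiting covariance. We determine how smooth the score must be for this to hold, assuming continuous paths, a jointly continuous score and $0<r<1$. The criterion is valid for all scores with a concave modulus of continuity $\omega$ if and only if $\omega(x)=O((\log\frac1x)^{-1/2})$. For nonnegative scores the exact condition is $\omega(x)=O((\log\frac1x)^{-1/4})$. For scores of uniformly bounded variation it is $\omega(x)=O((\log\log\frac1x)^{-1/2})$. For smaller powers of these logarithms we find the optimal bound on the growth of $\sup_t|\beta_n(t)|$. The counterexamples are stationary and have Lipschitz paths. The criterion also fails for the indicator of a poverty line.

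\section{Introduction}\label{sec1}

Let $Y_1,Y_2,\dots$ be independent copies of a real process $\{Y(t),\,0\le t\le1\}$ whose marginal distribution functions $G_t$ are continuous and strictly increasing. Let $G_{t,n}$ be the empirical distribution function at time $t$. When an L-statistic, such as a rank-weighted poverty index, is expanded to first order in the ranks, one obtains an ordinary empirical process and the \emph{residual process}
\begin{equation*}
\beta_n(t)=\frac1{\sqrt n}\sum_{j=1}^n\{G_{t,n}(Y_j(t))-G_t(Y_j(t))\}q_t(Y_j(t)),
\end{equation*}
where $q_t$ is bounded (see \cite{lo,losall}). This takes the form (A) with $U(t)=G_t(Y(t))$ and $\varphi_t=q_t\circ G_t^{-1}$, and we work in that form throughout.

Put $\alpha_{t,n}(u)=\sqrt n(F_{t,n}(u)-u)$. Let $Q_t$ be the primitive of $\varphi_t$ with $\int_0^1Q_t=0$, and let $X(t)=Q_t(U(t))$. Then $\beta_n(t)=\int\alpha_{t,n}\varphi_t\,dF_{t,n}$, and its linear part is
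\begin{equation*}
L_n(t)=\int_0^1\alpha_{t,n}(u)\varphi_t(u)\,du=-\frac1{\sqrt n}\sum_{j=1}^nX_j(t).
\end{equation*}
The limiting covariance is $\Gamma(s,t)=\E X(s)X(t)$. Kolmogorov's condition for $\Gamma$ is that, for some constant $K$,
\begin{equation}
\E(X(t)-X(s))^2\le K|t-s|^{1+r},\qquad s,t\in[0,1]. \tag{$K_r$}
\end{equation}

Theorem 1 of Lo \cite{lo} asserts the weak convergence of $\beta_n$ in $\ell^\infty([0,1])$, for any bounded score, under a condition of this kind. To be precise, put $\xi_t=\int_{U(t)}^1\varphi_t$ and $e_t=\E\xi_t$. With evident misprints corrected as in \cite[(HT3)]{lsm}, the hypothesis of \cite{lo} is
\begin{equation*}
D(t,s):=2\,\E\{\xi_t(\xi_t-\xi_s)\}-e_t(e_t-e_s)=O(|t-s|^{1+r}).
\end{equation*}
It implies $(K_r)$, because $D(t,s)+D(s,t)=2\E(X(t)-X(s))^2+(e_t-e_s)^2$. It is equivalent to $(K_r)$ when the score does not depend on $t$. Thus our positive results apply under the covariance hypothesis of \cite{lo}, and our examples satisfy it.

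The tightness argument of \cite{lo} leaves a remainder of order $1/n$ in $\E(\beta_n(t)-\beta_n(s))^2$ which is not shown to be small with $|t-s|$. This gap cannot be closed in general. We show that the criterion is nevertheless correct for a large class of continuous scores, including all those that are uniformly H\"older in $u$, and we locate its limit exactly. For continuous paths, jointly continuous scores and $0<r<1$, the critical moduli of continuity are as follows.
\begin{center}
\medskip
\begin{tabular}{ll}
Scores & Critical modulus\\ \hline
arbitrary & $(\log(1/x))^{-1/2}$\\
nonnegative & $(\log(1/x))^{-1/4}$\\
of bounded variation, or monotone & $(\log\log(1/x))^{-1/2}$
\end{tabular}
\medskip
\end{center}

Informally, the reason is this. Where the score has features of width $x$, condition $(K_r)$ lets the sample try about $x^{-c}$ configurations in unit time. Gathering $n$ paths on the positive peaks of an oscillating score takes $e^{cn}$ trials. A nonnegative score allows fast motion only if its peaks occupy a proportion $e^{-cn}$ of the space, and then $e^{cn^2}$ trials are needed. A monotone score has a single edge, and each path brought to that edge needs a scale of its own, so that $\log(1/x)$ is exponential in $n$.

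The closest earlier result in spirit is that of Hahn \cite{hahn}, who found all second-moment increment conditions that imply the central limit theorem in $C[0,1]$. It concerns sums such as $L_n$, which converge in all our examples. Limit theorems for $U$-processes \cite{ag,np} use information on the whole class of kernels, whereas $(K_r)$ concerns only their projections. Kuelbs, Kurtz and Zinn \cite{kkz} give a sufficient condition for the convergence of $\alpha_{t,n}(u)$ uniformly in $(t,u)$. Our examples show that such convergence does not follow from $(K_r)$. The recent account \cite{lkd} treats the residual process at the level of finite-dimensional laws. We know of no earlier determination of the thresholds above.

Section \ref{sec2} contains the theorems and their proofs. These rest on the examples of Sections \ref{sec3} and \ref{sec4}, and on the lemmas of Section \ref{sec5}. Section \ref{sec6} concludes.

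\section{Law of the process under the covariance condition}\label{sec2}

A \emph{model} is a pair $(U,\varphi)$, where $U$ has continuous paths and uniform marginals on $[0,1]$, and $(t,u)\mapsto\varphi_t(u)$ is continuous on $[0,1]^2$. A \emph{modulus} is a continuous, concave, nondecreasing function $\omega\not\equiv0$ on $[0,\infty)$ with $\omega(0)=0$. The score \emph{has modulus} $\omega$ if $|\varphi_t(u)-\varphi_t(v)|\le\omega(|u-v|)$ for all $t,u,v$. We consider three classes of scores, each with its own scale:
\begin{equation*}
\begin{array}{ll}
\mathcal S_1:\ \text{all scores}, & \ell_1(x)=\log(1/x),\\[2pt]
\mathcal S_2:\ \varphi\ge0, & \ell_2(x)=\sqrt{\log(1/x)},\\[2pt]
\mathcal S_3:\ \text{the total variation of $\varphi_t$ is bounded in $t$},\quad & \ell_3(x)=\log\log(1/x).
\end{array}
\end{equation*}
Let $\mathcal M_d(\omega,r)$ be the set of models that satisfy $(K_r)$ and whose score lies in $\mathcal S_d$ and has modulus $\omega$. We write $\|\cdot\|$ for the supremum norm. Probabilities and expectations are outer ones where necessary.

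\begin{theorem}\label{th1}
Let $0<r<1$ and $d\in\{1,2,3\}$, and let $\omega$ be a modulus.

\textup{(i)} If $\omega(x)=O(\ell_d(x)^{-1/2})$ as $x\to0$, then $\|\beta_n-L_n\|=o_P(1)$ for every model in $\mathcal M_d(\omega,r)$. Moreover, $\beta_n$ converges weakly in $\ell^\infty([0,1])$ to a continuous centred Gaussian process with covariance $\Gamma$.

\textup{(ii)} Otherwise there is a model in $\mathcal M_d(\omega,r)$ for which $\sup_t\beta_n(t)\to\infty$ in probability along a subsequence. Its score does not depend on $t$, and $U$ is stationary with Lipschitz paths (the Lipschitz constant being random). For $d=3$ the score is monotone. For $d=2,3$ the model satisfies $(K_1)$.
\end{theorem}

\begin{theorem}\label{th2}
Let $0<r<1$, $d\in\{1,2,3\}$ and $0<\theta<1/2$. Let $\omega$ be a modulus with $\omega(x)\asymp\ell_d(x)^{-\theta}$ as $x\to0$. Then
\begin{equation*}
\|\beta_n\|=o_P(n^{1/2-\theta})
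\end{equation*}
for every model in $\mathcal M_d(\omega,r)$. Conversely, for every positive sequence $\varepsilon_n\to0$ there is a model as in Theorem \ref{th1}\textup{(ii)} such that, along a subsequence,
\begin{equation*}
\PP\big(\sup\nolimits_t\beta_n(t)\ge\varepsilon_nn^{1/2-\theta}\big)\to1.
\end{equation*}
For the discontinuous score $1_{[0,1/2]}$, both assertions hold with $\theta=0$. The first holds for every $U$ with continuous paths and uniform marginals, and the second for a stationary such $U$ with Lipschitz paths satisfying $(K_1)$.
\end{theorem}

\begin{remark}
In the examples, each path stays in a compact subset of $(0,1)$. Taking $Y=G^{-1}(U)$ and $q=\varphi\circ G$ gives examples with any prescribed continuous, strictly increasing marginal $G$. The score $1_{[0,1/2]}$ then corresponds to a poverty line at the median.
\end{remark}

\begin{proof}[Proof of Theorems \ref{th1} and \ref{th2}]
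We begin with the negative statements.

\medskip\noindent\textbf{Lower bounds.} Put
\begin{equation}\label{z}
z_1(m)=2^{-\lceil12/(1-r)\rceil m},\qquad z_2(m)=2^{-13m^2},\qquad z_3(m)=2^{-16^m}.
\end{equation}
Then $\ell_d(z_d(m))\asymp m$ in all three cases. Take any increasing sequence of integers $m_k\ge k+20$, $k\ge1$, and set $n_k=2^km_k$. Proposition \ref{p1} for $d=1,2$, and Proposition \ref{p2} with $\varphi(u)=\omega((1/2-u)_+)$ for $d=3$, give a model of the required kind with
\begin{equation}\label{low}
\sup_t\beta_{n_k}(t)\ge\frac{2^{-3k/2}}{200}\sqrt{m_k}\,\omega(z_d(m_k))-O_P(1).
\end{equation}
If $\sqrt m\,\omega(z_d(m))$ is bounded, then $\omega=O(\ell_d^{-1/2})$ by monotonicity. So in Theorem \ref{th1}(ii) we can choose $m_k$ with $\sqrt{m_k}\,\omega(z_d(m_k))\ge4^k$, which proves that statement.

In Theorem \ref{th2}, the main term of \eqref{low} is at least $c\,4^{-k}n_k^{1/2-\theta}$ for some $c>0$. It suffices to choose $m_k$ so large that this exceeds $\varepsilon_{n_k}n_k^{1/2-\theta}+k$. Proposition \ref{p2} gives the same bound, with $\theta=0$, for $1_{[0,1/2]}$.

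\medskip\noindent\textbf{Reduction of the upper bounds.} By Lemma \ref{lgc},
\begin{equation*}
\rho_n:=\sup_{t,u}|F_{t,n}(u)-u|=o_P(1).
\end{equation*}
This settles the score $1_{[0,1/2]}$, for which $\|\beta_n\|\le\sqrt n\rho_n$.

For a model satisfying $(K_r)$, the process $L_n$ is continuous and satisfies the same increment bound as $X$. By Kolmogorov's tightness criterion it converges to the stated Gaussian process. It remains to prove, for $0<\theta\le1/2$, that
\begin{equation}\label{goal}
\omega=O(\ell_d^{-\theta})\quad\Longrightarrow\quad\|\beta_n-L_n\|=o_P(n^{1/2-\theta}).
\end{equation}
We normalize so that $|\varphi|\le1$. We extend $\varphi_t$ to $[-1,2]$ by even reflection at $0$ and $1$, and extend $Q_t$ as its primitive. From now on $n$ is large, and $C$ denotes constants that depend only on the model, $r$, $\omega$ and $\theta$. Put $x_i=\exp(-2^i)$.

For $0<x<1$ define a smoothed score by
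\begin{equation}\label{psi}
\psi_t(u)=\operatorname{sgn}(g)\,(|g|-2\omega(x))_+,\qquad g=\frac{Q_t(u+x)-Q_t(u)}x .
\end{equation}
Since $|g-\varphi_t(u)|\le\omega(x)$, we have
\begin{equation}\label{psi2}
|\varphi-\psi|\le|\varphi|\wedge3\omega(x),\qquad|\psi|\le1,\qquad\psi\ne0\ \Rightarrow\ |\varphi|>\omega(x).
\end{equation}
Let $R_n^x(t)=\int\alpha_{t,n}\psi_t\,(dF_{t,n}-du)$ and $\varepsilon=3\omega(x)$. Then
\begin{equation}\label{split}
\begin{gathered}
\|\beta_n-L_n\|\le\|R^x_n\|+S_n(\varepsilon),\\
S_n(\varepsilon):=\sup_t\int|\alpha_{t,n}|\,(|\varphi_t|\wedge\varepsilon)\,(dF_{t,n}+du).
\end{gathered}
\end{equation}
By Lemma \ref{lsm}, there are events $E_n$ with $\PP(E_n)\to1$ such that, for all $x$,
\begin{equation}\label{smooth}
\E\big(\|R_n^x\|\ \big|\ E_n\big)\le\frac C{\sqrt n}\Big(\log n+\sum_{i\ge1:\ x_i\ge x}2^i\omega(x_i)\Big).
\end{equation}

\medskip\noindent\textbf{Arbitrary scores.} Here $\omega(x_i)\le C2^{-\theta i}$. Fix $\eta>0$ and take $x=e^{-\eta n}$. The right side of \eqref{smooth} is at most $C(n^{-1/2}\log n+\eta^{1-\theta}n^{1/2-\theta})$. Also $S_n(\varepsilon)\le2\varepsilon\sqrt n\rho_n\le C\eta^{-\theta}\rho_nn^{1/2-\theta}$. Letting $n\to\infty$ and then $\eta\to0$ proves \eqref{goal} for $d=1$.

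\medskip\noindent\textbf{A common estimate for $d=2,3$.} For $v\in[0,1]$ define
\begin{equation}\label{mu}
\begin{gathered}
\mu_t(v)=\inf_J\frac{\osc(Q_t;J)}{|J|},\qquad\Lambda_t(v)=1+\log\frac1{\mu_t(v)},\\
a_{t,i}(v)=\min_\pm\frac{|Q_t(v\pm x_i)-Q_t(v)|}{x_i}.
\end{gathered}
\end{equation}
The infimum is over the intervals $J$ with endpoint $v$ and $n^{-1/2}\le|J|\le1$, and $\osc$ is the supremum minus the infimum. Note that $\mu_t,a_{t,i}\le1$. Let $i_0$ satisfy $\sqrt n/2<2^{i_0}\le\sqrt n$. For $i\ge i_0$,
\begin{equation}\label{amu}
\big|a_{t,i}-|\varphi_t|\big|\le\omega(x_i),\qquad\mu_t\ge x_i\,a_{t,i}.
\end{equation}

Lemma \ref{lw} gives $Z_n:=\sup_{t,v}|\alpha_{t,n}(v)|/\sqrt{\Lambda_t(v)}=O_P(1)$. For integers $i\ge i_0$ and $k\ge1$ put
\begin{equation*}
H_t(i,k)=\{v\in[0,1]:a_{t,i}(v)\ge e^{-k/4},\ \mu_t(v)<e^{-k}\}.
\end{equation*}
By \eqref{amu}, this set is empty unless $k<\frac432^i$. By Lemma \ref{lc}, it has Lebesgue measure at most $Ce^{-k/2}$, and with probability tending to one
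\begin{equation}\label{count}
\#\{j\le n:U_j(t)\in H_t(i,k)\}\le C\big(ne^{-k/4}+2^i/k\big)\quad\text{for all }t,\ i\ge i_0,\ k\ge1.
\end{equation}
We work on this event. With the convention $0\cdot\infty=0$,
\begin{equation*}
a_{t,i}\Lambda_t\le C+\sum_{k\ge1}(k+2)1_{H_t(i,k)},
\end{equation*}
as one sees by considering the $k$ with $e^{-k-1}\le\mu_t<e^{-k}$. Hence
\begin{equation*}
\int a_{t,i_0}\Lambda_t\,dF_{t,n}\le C+C4^{i_0}/n\le C .
\end{equation*}
Likewise $\int_0^1a_{t,i}\Lambda_t\,du\le C$ for all $i\ge i_0$, so $\int_0^1|\varphi_t|\Lambda_t\,du\le C$ by Fatou's lemma.

In \eqref{split}, bound $|\varphi_t|\wedge\varepsilon$ by $\sqrt{\varepsilon|\varphi_t|}$ in the Lebesgue integral, and by $\sqrt{\varepsilon a_{t,i_0}}+(|\varphi_t|-a_{t,i_0})_+$ in the empirical one. The Cauchy--Schwarz inequality gives
\begin{equation*}
S_n(\varepsilon)\le C\sqrt\varepsilon\,Z_n+W_n,\qquad W_n:=\sup_t\int|\alpha_{t,n}|\,(|\varphi_t|-a_{t,i_0})_+\,dF_{t,n}.
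\end{equation*}
For fixed $x$, \eqref{smooth} gives $\|R_n^x\|=o_P(1)$, and $\varepsilon=3\omega(x)$ can be made arbitrarily small. So it suffices to show that $W_n=o_P(n^{1/2-\theta})$.

\medskip\noindent\textbf{Nonnegative scores.} Here $\omega(x_i)\le C_12^{-\theta i/2}$. Fix $B\ge1$. For a given $t$, write $f_j=\varphi_t(U_j(t))$ and $\Lambda_j=\Lambda_t(U_j(t))$. Consider the average defining $W_n$. By \eqref{amu}, the indices with $\Lambda_j\le8\log n+3$ contribute at most $CZ_nn^{-\theta/4}\sqrt{\log n}$. Those with $f_j\le Bn^{-\theta}$ contribute at most $B\rho_nn^{1/2-\theta}$.

Give each remaining index $j$ a \emph{level}, the least $i\ge i_0$ with $2C_12^{-\theta i/2}\le f_j$. For $n$ large, depending on $B$, an index of level $i$ satisfies
\begin{equation*}
a_{t,i}(U_j(t))\ge f_j/2\ge n^{-2},\quad\big(f_j-a_{t,i_0}(U_j(t))\big)_+\le C2^{-\theta i/2},\quad2^i\le Cn^2B^{-2/\theta}.
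\end{equation*}
The last two bounds come from minimality when $i>i_0$, and from \eqref{amu} and $2^{i_0}\le\sqrt n$ when $i=i_0$.

If $k\ge8\log n$, then $e^{-k/4}\le n^{-2}$ and $ne^{-k/4}\le8/k$. For such $k$, \eqref{count} shows that at most $C2^i/k$ indices of level $i$ have $\Lambda_j>k+1$. The $p$-th largest $\Lambda_j$ at level $i$ is therefore at most $C2^i/p$, and the sum of $\sqrt{\Lambda_j}$ over this level is at most $C\sqrt{2^in}$. So level $i$ contributes at most $CZ_n2^{(1-\theta)i/2}/\sqrt n$. Summing the geometric series, and using $(1-\theta)/\theta\ge1$, we get
\begin{equation*}
W_n\le o_P(1)+\big(B\rho_n+CZ_n/B\big)n^{1/2-\theta}.
\end{equation*}
Letting $n\to\infty$ and then $B\to\infty$ proves \eqref{goal} for $d=2$.

\medskip\noindent\textbf{Scores of bounded variation.} Here $\omega(x_i)\le Ci^{-\theta}$. We have
\begin{equation*}
(|\varphi_t|-a_{t,i_0})_+\le\omega(x_n)+\sum_{i_0<i\le n}(a_{t,i}-a_{t,i-1})_+ ,
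\end{equation*}
and the $i$-th summand is at most $2\omega(x_{i-1})$. By Lemma \ref{lbv}, with probability tending to one it exceeds $n^{-2}$ at no more than $C$ of the $U_j(t)$, for all $t$ and $i$. The sum of the left side over the sample is then at most $1+Cn^{1-\theta}$. Hence $W_n\le C\rho_nn^{1/2-\theta}$, which completes the proof.
\end{proof}

\begin{remark}\label{rem}
For $d=2,3$, both theorems remain true at $r=1$, since $(K_1)$ implies $(K_r)$ and the examples satisfy $(K_1)$. For signed scores that do not depend on $t$, the critical exponent changes from $1/2$ to $1/4$ at $r=1$.
\end{remark}

To verify the second sentence, note that $|\int_{U(s)}^{U(t)}|\varphi|\,du|$ is at most the total variation of $X$ on $[s,t]$, because $U$ is continuous. Under $(K_1)$ this variation has $L^2$ norm at most $\sqrt K|t-s|$, by Minkowski's inequality and monotone convergence along dyadic partitions. So $(U,|\varphi|)$ satisfies $(K_1)$. Since $S_n(\varepsilon)$ depends on the score only through $|\varphi|$, its bound for $d=2$ can be used in \eqref{split}. The example for $d=2$ gives sharpness.

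\section{Examples with oscillating scores}\label{sec3}

Our examples mix rare components that move faster and faster, in the spirit of the classical counterexamples to the central limit theorem in $C[0,1]$ \cite{sd,hahn}. The difference is that the linear part must satisfy that theorem.

A \emph{billiard} in a compact interval $I$, of frequency $S$, is the process
\begin{equation*}
b_I(\Theta+St),\qquad b_I(y)=\min I+2|I|\operatorname{dist}(y,\mathbb Z),
\end{equation*}
where $\Theta$ is uniform on $[0,1]$ and independent of $S$. It is stationary, its marginals are uniform on $I$, and its speed is $2|I|S$. The sequences $m_k\ge k+20$ and $n_k=2^km_k$ are as in Section \ref{sec2}.

\begin{proposition}\label{p1}
Let $d\in\{1,2\}$ and $0<r<1$, and let $\omega$ be a modulus. There is a model in $\mathcal M_d(\omega,r)$ that satisfies \eqref{low}, in which the score does not depend on $t$ and $U$ is stationary with Lipschitz paths. For $d=2$ it satisfies $(K_1)$.
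\end{proposition}

\begin{proof}
\textbf{Construction.} For $k\ge1$, suppressing the index $k$, put $m=m_k$, $n=n_k$ and
\begin{equation*}
\delta=2^{-k-1},\quad I_k=[\delta,2\delta],\quad x=z_d(m),\quad h=\omega(x)/4,\quad\sigma=64^m.
\end{equation*}
Let $\lambda=1/8$ if $d=1$, and $\lambda=\sigma^{-2}$ if $d=2$. With probability $\delta$ the path has \emph{type} $k$: it is a billiard in $I_k$ whose frequency is uniform on $[0,\sigma]$. With the remaining probability $1/2$ it is constant, with a uniform value in $(1/2,1)$. This defines a stationary process $U$ with uniform marginals.

Divide $I_k$ into cells of length $x/\lambda$. This length is a power of two that divides $\delta/4$. At the left end of each cell place a trapezoid of height $h$, whose two ramps and plateau each have length $x$. If $d=1$, follow it immediately by its negative. Let $\varphi$ vanish elsewhere. By concavity, the increments of $\varphi1_{I_k}$ are bounded by
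\begin{equation*}
\min(2h,\,h|u-v|/x)\le\omega(|u-v|)/2 .
\end{equation*}
At most two of these pieces contribute to $\varphi(u)-\varphi(v)$, so $\varphi$ has modulus $\omega$.

\medskip\noindent\textbf{The covariance condition.} Condition on type $k$. The speed of the path is at most $\sigma$. If $d=1$, then $\osc(Q;I_k)=2xh$, so
\begin{equation*}
|X(t)-X(s)|^2\le4h^2\min(x,\sigma|t-s|)^2\le4h^2x^{1-r}\sigma^{1+r}|t-s|^{1+r}.
\end{equation*}
Here $x^{1-r}\sigma^{1+r}\le1$ by \eqref{z}. If $d=2$, the support of $\varphi$ occupies a proportion $3\lambda$ of $I_k$. Thus $\E X'(t)^2\le3\lambda h^2\sigma^2=3h^2$, and the Cauchy--Schwarz inequality gives $(K_1)$. Both bounds are uniform in $k$, since $h\le\omega(1)$.

\medskip\noindent\textbf{A time at which the paths gather.} Among $n$ paths, let $N$ be the number of type $k$, and $N_-$ the number of type larger than $k$. Both are binomial with mean $n\delta=m/2$. So, with probability tending to one as $k\to\infty$,
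\begin{equation}\label{NN}
0.9\,n\delta\le N\le m,\qquad N_-\ge0.9\,n\delta .
\end{equation}
Condition on the types and assume \eqref{NN}.

Let $A$ be the closed $1$-periodic set of those $y$ for which $b_{I_k}(y)$ lies on a positive plateau in the left quarter of $I_k$. Its density is $p=\lambda/4$. The cells correspond to intervals of length $\nu=x/(2\delta\lambda)$ that tile $\mathbb R$, and $A$ occupies a proportion at most $\lambda$ of each. Hence, for any interval $J$,
\begin{equation}\label{dens}
\frac{|A\cap J|}{p|J|}\le
\begin{cases}
1+m^{-2}&\text{if }|J|\ge m^2,\\
12&\text{if }|J|\ge\nu,\\
1/p&\text{always.}
\end{cases}
\end{equation}

Let $\zeta$ be the Lebesgue measure of the set of $t\in[0,1]$ at which the phases $\Theta_j+S_jt$ of all $N$ paths of type $k$ lie in $A$. Then $\E\zeta=p^N$. For one path, $\Theta+Ss$ modulo $1$ is uniform and independent of $S$. The probability that its phase is in $A$ at both times $s$ and $t$ is therefore at most $p^2$ times the bound \eqref{dens} for $|J|=\sigma|t-s|$. Consequently
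\begin{equation*}
\frac{\E\zeta^2}{(\E\zeta)^2}\le(1+m^{-2})^m+\frac2\sigma\big(m^212^m+\nu p^{-m}\big).
\end{equation*}
For $d=1$ we have $\nu p^{-m}\le32^m$. For $d=2$ we have $\nu p^{-m}=2^{k+14m-m^2}\le1$. The right side thus tends to $1$, and $\PP(\zeta>0)\ge(\E\zeta)^2/\E\zeta^2\to1$. Let $\tau$ be the first time in $[0,1]$ at which all these phases lie in $A$, with $\tau=0$ if there is none.

\medskip\noindent\textbf{The value of the process.} At a gathering time, the paths of type $k$ lie in $(\delta,5\delta/4]$ and have score $h$. Their ranks add up to at least $NN_-+N^2/2$. By \eqref{NN}, their contribution to $\beta_n(\tau)$ is at least
\begin{equation*}
\frac{hN}{\sqrt n}\Big(\frac{N_-}n+\frac N{2n}-\frac{5\delta}4\Big)\ge0.09\sqrt n\,h\delta^2\ge\frac{2^{-3k/2}}{200}\sqrt m\,\omega(x).
\end{equation*}
Given the types and the paths of type $k$, the time $\tau$ is fixed, while the other paths are independent and stationary. Their ranks depend on the paths of type $k$ only through $N$. Their contribution to $\beta_n(\tau)$ therefore has the same law as their contribution to $\beta_n(0)$, which is bounded by $\|\varphi\|\,\|\alpha_{0,n}\|=O_P(1)$.
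\end{proof}

\section{An example with a monotone score}\label{sec4}

Put $y_i=2^{-4^i}$ for $i\ge1$, so that $y_{i+1}=y_i^4$ and $y_{2m}=z_3(m)$.

\begin{proposition}\label{p2}
There is a stationary process $U$, with uniform marginals and Lipschitz paths, that has the following property. For every bounded nonincreasing score $\varphi$ that does not depend on $t$ and vanishes on $(1/2,1]$, condition $(K_1)$ holds and
\begin{equation*}
\sup_t\beta_{n_k}(t)\ge\frac{2^{-3k/2}}{200}\sqrt{m_k}\;\varphi(1/2-y_{2m_k})-O_P(1).
\end{equation*}
\end{proposition}

\begin{proof}
\textbf{Construction.} Choose $k\ge1$ with probability $2^{-k}$, and then choose a \emph{label} $i$ uniformly in $\{m_k+1,\dots,2m_k\}$. Let $J_i=[1/2-2y_i,3/4]$. Given the label $i$, with probability $|J_i|$ the path is a billiard in $J_i$ of frequency $y_i^{-1/2}$. Otherwise it is constant, with a uniform value in $(0,1)\setminus J_i$. Given its label, $U$ is stationary with uniform marginals, and almost everywhere
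\begin{equation*}
|X'(t)|\le\|\varphi\|\,y_i^{-1/2}\,1_{\{1/2-2y_i\le U(t)\le1/2\}}.
\end{equation*}
Thus $\E X'(t)^2\le2\|\varphi\|^2$, which gives $(K_1)$.

\medskip\noindent\textbf{A time at which the paths gather.} Write $m=m_k$ and $n=n_k$. Each label in $\{m+1,\dots,2m\}$ has probability at least $1/n$, so it occurs in the sample with probability at least $1-1/e$. These occurrences are negatively correlated. By Chebyshev's inequality, at least $m/2$ of these labels occur, with probability tending to one. For each one that occurs, \emph{select} the first path carrying it.

Call a selected path a \emph{mover} if it starts in $(1/2,3/4)$. With probability tending to one there are $N\ge m/10$ movers, and no selected path starts in $[1/2-2y_{m+1},1/2]$. In that case the other selected paths are constant.

A mover with label $i$ has period $y_i^{1/2}$. Once in each period it visits its \emph{target} $[1/2-2y_i,1/2-y_i]$, for a duration $y_i^{3/2}/|J_i|\ge2y_i^{3/2}$. So every time interval of length $2y_i^{1/2}$ contains one of length $2y_i^{3/2}\ge2y_{i+1}^{1/2}$ during which this mover is in its target. Start from $[0,1]$ and treat the movers in increasing order of their labels. We obtain nested intervals, and hence a time at which all movers are in their targets. Let $\tau$ be the first such time.

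\medskip\noindent\textbf{The value of the process.} Let $\widetilde F$ be the empirical distribution function of the selected paths at time $0$ together with the unselected paths at time $\tau$. The selection depends only on the labels, and $\tau$ depends only on the labels and the selected paths. These $n$ values are therefore independent and uniform. On the event described above, for $u\le1/2$,
\begin{equation*}
F_{\tau,n}(u)=\widetilde F(u)+n^{-1}\#\{\text{movers }j:U_j(\tau)\le u\}.
\end{equation*}
Since $\varphi$ is nonnegative and nonincreasing, it follows that
\begin{equation*}
\beta_n(\tau)\ge\frac{N^2}{2n^{3/2}}\,\varphi(1/2-y_{2m})-\|\varphi\|\sqrt n\sup_u|\widetilde F(u)-u| .
\end{equation*}
The last term is $O_P(1)$, and the proposition follows.
\end{proof}

\section{The tools}\label{sec5}

\begin{lemma}\label{lgc}
If $U$ has continuous paths and uniform marginals, then $\rho_n\to0$ almost surely.
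\end{lemma}

\begin{proof}
Given $\delta>0$, choose a finite grid such that, with probability at least $1-\delta$, we have $|U(t)-U(s)|\le\delta$ for all $t$, where $s$ is the grid point nearest to $t$. Then $F_{t,n}(u)$ lies between $F_{s,n}(u-\delta)$ and $F_{s,n}(u+\delta)$, up to the proportion of exceptional paths. The strong law and the Glivenko--Cantelli theorem give $\limsup\rho_n\le2\delta$.
\end{proof}

In the rest of this section the model satisfies $(K_r)$, the score has modulus $\omega$, and we keep the conventions of Section \ref{sec2}. In particular $Q_t$ is $1$-Lipschitz. We write $[u,v]$ for the interval between $u$ and $v$, in either order. No rate of continuity in time has been assumed for the score. The next lemma obtains one for its primitive, from the fact that continuous paths cannot change order without meeting.

\begin{lemma}\label{lreg}
There are $\kappa>0$ and a measurable function $M\ge1$ of the path, with $\E M^2<\infty$, such that for all $s,t$,
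\begin{equation*}
\|Q_t-Q_s\|\le C|t-s|^\kappa,\qquad\osc(Q_t;[U(s),U(t)])\le M|t-s|^\kappa .
\end{equation*}
\end{lemma}

\begin{proof}
Take $\kappa=r/8$. Since $X$ is continuous and $2\kappa<r/2$, Kolmogorov's theorem \cite[Theorem I.2.1]{ry} shows that the $2\kappa$-H\"older seminorm $M_0$ of $X$ is square integrable. Fix $s<t$ and put $\gamma=|t-s|^\kappa$. For the first assertion we may assume that $\gamma$ is small. Call a path \emph{calm} if $M_0\le1/\gamma$. Along a calm path, $X$ oscillates by at most $\gamma$ on $[s,t]$. The probability of not being calm is at most $\gamma^2\E M_0^2<\gamma$.

Let $J=[z,z+3\gamma]\subset[0,1]$. We claim that $|Q_s(u)-Q_t(v)|\le3\gamma$ for some $u,v\in J$. Suppose not. Let $\mathcal A$ be the set of calm paths that are in $J$ at time $s$, and $\mathcal B$ the set of calm paths that are in $J$ at time $t$. No calm path can meet both a member of $\mathcal A$ and a member of $\mathcal B$ during $[s,t]$, since following the three paths in turn would prove the claim.

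In particular, paths $a\in\mathcal A$ and $b\in\mathcal B$ do not meet, so the sign of $a-b$ is constant on $[s,t]$. Since $b(s)\notin J$, this sign does not depend on $a$. Since $a(t)\notin J$, it does not depend on $b$. By symmetry, assume that it is positive. Each of the events
\begin{gather*}
\{U(s)\in[z,z+\gamma]\},\qquad\{U(t)\in[z+2\gamma,z+3\gamma]\},\\
\{U(s)\ge z+\gamma,\ U(t)\le z+2\gamma\}
\end{gather*}
has probability at least $\gamma$. They therefore contain calm paths $a$, $b$ and $c$ respectively. Then $c(s)\ge a(s)>b(s)$ and $c(t)\le b(t)<a(t)$. So $c$ meets both $a$ and $b$, a contradiction.

The claim gives $|Q_s-Q_t|\le9\gamma$ on $[0,1]$, and hence $|Q_s-Q_t|\le27\gamma$ on $[-1,2]$. Finally, any $u\in[U(s),U(t)]$ equals $U(t')$ for some $t'\in[s,t]$, and
\begin{equation*}
|Q_t(u)-X(t)|\le\|Q_t-Q_{t'}\|+|X(t')-X(t)|.
\end{equation*}
This proves the second assertion with $M=C(1+M_0)$.
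\end{proof}

Let $E_n=\{\max_{j\le n}M_j\le n\}$, so that $\PP(E_n^c)\le C/n$. Fix grids $\mathcal T_i\subset[0,1]$, with at most $x_i^{-C}$ points, such that every $t$ is within $x_i^{5/\kappa}$ of some $s\in\mathcal T_i$. For such a pair $(t,s)$, if $2^i\ge\log n$, Lemma \ref{lreg} gives on $E_n$
\begin{equation}\label{grid}
\|Q_t-Q_s\|\le x_i^4,\qquad\osc(Q_t;[U_j(s),U_j(t)])\le x_i^4\quad(j\le n).
\end{equation}

\begin{lemma}\label{lsm}
The bound \eqref{smooth} holds, with $C$ independent of $x\in(0,1)$.
\end{lemma}

\begin{proof}
\textbf{Ties.} Fix an integer $m$ with $(m-1)\kappa>2$. Suppose that $m$ given paths take a common value $v$ at some time $t$, with $\varphi_t(v)\ne0$. By continuity and Lemma \ref{lreg}, they are all within $|t-s|^{\kappa/2}$ of $v$ at times $s$ close enough to $t$. So, for every large $N$, they are within $2N^{-\kappa/2}$ of one another at some multiple of $1/N$. For a given $N$ this has probability at most $(N+1)(4N^{-\kappa/2})^{m-1}$, which tends to $0$. Hence, almost surely, every tie at a point where the score is nonzero involves fewer than $m$ paths.

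\medskip\noindent\textbf{Reduction to a degenerate $U$-process.} Put
\begin{equation*}
\Psi_t(u,v)=\psi_t(u\vee v)-u\psi_t(u)-v\psi_t(v).
\end{equation*}
Expand $F_{t,n}$ and group the terms in pairs. By \eqref{psi2} and the bound on ties, uniformly in $t$ and $x$,
\begin{equation*}
\int\alpha_{t,n}\psi_t\,dF_{t,n}=n^{-3/2}\sum_{j<j'}\Psi_t(U_j(t),U_{j'}(t))+O(n^{-1/2}).
\end{equation*}
Moreover $\int_0^1\Psi_t(u,v)\,dv=\int_0^1(1_{\{u\le v\}}-v)\psi_t(v)\,dv$, which has mean zero in $u$. Regard $\Psi_t$ as a kernel on pairs of paths. Hoeffding's decomposition gives
\begin{equation}\label{deg}
R_n^x(t)=n^{-3/2}\sum_{j<j'}(\pi\Psi_t)(U_j,U_{j'})+O(n^{-1/2}),
\end{equation}
where $\pi$ centres a kernel in each of its two arguments.

Given $E_n$, the paths are independent with common law $\PP(\,\cdot\mid M\le n)$. This law is within $O(n^{-2})$ of the original one in total variation. So \eqref{deg} remains true when $\pi$ is taken with respect to it, as we now do.

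\medskip\noindent\textbf{Increments of the kernel.} Let $\Delta_i=\omega(x_i)$ if $x_i\ge x$, and $\Delta_i=x_i$ otherwise. Suppose that $\|Q_t-Q_s\|\le x_i^2$, and that $J\subset[0,1]$ is an interval with $\osc(Q_t;J)\le x_i^2$. We claim that
\begin{equation}\label{inc}
|\psi_t(u)-\psi_s(v)|+|u\psi_t(u)-v\psi_s(v)|\le C\Delta_i,\qquad u,v\in J.
\end{equation}
We use that $y\le C\omega(y)$ on $[0,1]$, by concavity.

If $x_i\ge x$, then by \eqref{psi2} we may replace $\psi$ by $\varphi$. Difference quotients of step $x_i$ give $|\varphi_t-\varphi_s|\le2\omega(x_i)+2x_i$. They also show that either $|J|\le x_i$, or $|\varphi_t|\le\omega(x_i)+x_i$ on $J$. In both cases \eqref{inc} follows.

If $x_i<x$, then \eqref{psi} gives $|\psi_t-\psi_s|\le2x_i^2/x\le2x_i$. The functions $\psi_t(u)$ and $u\psi_t(u)$ have Lipschitz constant at most $C\omega(x)/x$. By \eqref{psi2}, each component of $J\cap\{\psi_t\ne0\}$ has length at most $x_i^2/\omega(x)$. Such a component is either all of $J$ or has an endpoint where $\psi_t$ vanishes. So both functions oscillate by at most $Cx_i^2/x\le Cx_i$ on $J$, and \eqref{inc} holds again.

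The interval $[U_j(s)\vee U_{j'}(s),\,U_j(t)\vee U_{j'}(t)]$ is contained in $[U_j(s),U_j(t)]$ or in $[U_{j'}(s),U_{j'}(t)]$. Hence, for $(t,s)$ as in \eqref{grid}, we have $|\pi\Psi_t-\pi\Psi_s|\le C\Delta_i$ on pairs of paths with $M\le n$.

\medskip\noindent\textbf{Chaining.} We use the following inequality \cite[Proposition 2.3]{ag}. For independent, identically distributed $U_j$ and a bounded symmetric kernel $f$ that is centred in each argument,
\begin{equation*}
\PP\Big(\Big|\sum_{j<j'\le n}f(U_j,U_{j'})\Big|>yn\|f\|\Big)\le c_1e^{-c_2y},\qquad y>0,
\end{equation*}
with universal constants $c_1,c_2>0$. The maximum modulus of $N$ such sums thus has expectation at most $Cn\log(2N)\max\|f\|$.

Start from the least $i$ with $2^i\ge\log n$, and from there on link each point of $\mathcal T_{i+1}$ to a nearest point of $\mathcal T_i$. The sum in \eqref{deg} is continuous in $t$, and $\log\#\mathcal T_i\le C2^i$. Given $E_n$, the expectation of its supremum norm is therefore at most $Cn(\log n+\sum_i2^i\Delta_i)$. Since $\sum_i2^ix_i<\infty$, this proves \eqref{smooth}.
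\end{proof}

The proof of the next lemma is the usual chaining with brackets (see \cite[Section 2.5]{vw}), stopped at a scale that depends on $\Lambda_t(v)$.

\begin{lemma}\label{lw}
We have $\sup_{t,v}|\alpha_{t,n}(v)|/\sqrt{\Lambda_t(v)}=O_P(1)$.
\end{lemma}

\begin{proof}
Since $|\alpha_{t,n}|\le\sqrt n$, we need only consider pairs $(t,v)$ with $k:=\lfloor\Lambda_t(v)\rfloor\le n$. Then $k\ge1$ and $\mu_t(v)\ge e^{-k}$. Let $l\ge0$ be such that $\delta=2^{-l}\ge\sqrt{k/n}$. Choose $s$ in a regular grid with $|t-s|^\kappa\le e^{-k}\delta^2$, and $w\in\delta\mathbb Z$ with $w\le v<w+\delta$.

If $M<1/\delta$, then $Q_t$ oscillates by less than $e^{-k}\delta$ on $[U(s),U(t)]$. This interval then contains neither $[v-\delta,v]$ nor $[v,v+\delta]$. So the event $\{U(t)\le v\}$ lies between
\begin{equation*}
A_l^-=\{U(s)\le w-\delta,\ M<1/\delta\}\quad\text{and}\quad A_l^+=\{U(s)\le w+2\delta\}\cup\{M\ge1/\delta\}.
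\end{equation*}
We have $\PP(A_l^+\setminus A_l^-)\le C2^{-l}$, and the events $A_0^\pm$ are trivial. For given $k$ and $l$ there are at most $e^{C(k+l)}$ possible pairs $(A^\pm_{l-1},A_l^\pm)$.

Let $\mathbb G_n$ be the empirical process of the paths. By Bernstein's inequality and a union bound over $k,l\ge1$ and all these pairs,
\begin{equation*}
|\mathbb G_n(A_l^\pm)-\mathbb G_n(A_{l-1}^\pm)|\le Cy\Big(\sqrt{(k+l)2^{-l}}+\frac{k+l}{\sqrt n}\Big)
\end{equation*}
outside an event whose probability tends to $0$ as $y\to\infty$, uniformly in $n$. Since $n^{-1/2}\le2^{-l}/\sqrt k$, the sum of these bounds over the admissible $l$ is at most $Cy\sqrt k$. At the last admissible $l$ we have $\sqrt n\,\PP(A_l^+\setminus A_l^-)\le C\sqrt k$. The lemma follows.
\end{proof}

The last two lemmas use a consequence of \eqref{grid}. Let $i\ge i_0$ and $v=U_j(t)$, and let $s\in\mathcal T_i$ be as in \eqref{grid}. On $E_n$,
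\begin{equation}\label{stab}
\begin{gathered}
a_{t,i}(v)>x_i^3\ \Rightarrow\ |U_j(s)-v|<x_i,\\
|\mu_s(v)-\mu_t(v)|\le2x_i^3,\qquad|a_{s,i'}(v)-a_{t,i'}(v)|\le2x_i^3\quad(i'\le i).
\end{gathered}
\end{equation}

\begin{lemma}\label{lc}
If the score is in $\mathcal S_2$ or $\mathcal S_3$, then $|H_t(i,k)|\le Ce^{-k/2}$, and \eqref{count} holds with probability tending to one.
\end{lemma}

\begin{proof}
For $i\ge i_0$, $0<h\le1$ and $\lambda>0$, let $V=V_t(i,h,\lambda)$ be the set of $u\in[0,1]$ within distance $x_i$ of some $v\in[0,1]$ with $a_{t,i}(v)\ge h$ and $\mu_t(v)<\lambda$. We first show that
\begin{equation}\label{meas}
|V|\le C\lambda/h^2,
\end{equation}
which contains the first assertion. To each such $v$ corresponds an interval $J$ as in \eqref{mu} with $\osc(Q_t;J)<\lambda|J|$.

Suppose that $\varphi\ge0$. Let $O\subset[-1,2]$ be the union of the interiors of these intervals. Every compact subset of $O$ is covered by finitely many of them with overlap at most two, so $\int_O\varphi_t\le6\lambda$. For $u\in V$, the integral of $\varphi_t$ over $O\cap[u-2x_i,u+2x_i]$ is at least $hx_i$. Integrating in $u$ gives $|V|\le24\lambda/h$.

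Suppose that the score is in $\mathcal S_3$. We may assume that $\lambda\le h/2$. By \eqref{amu}, $x_i<\lambda/h$ if $V$ is nonempty. On the subinterval of $J$ with endpoint $v$ and length $\min(|J|,2\lambda/h)$, the mean of $\varphi_t$ has absolute value at most $h/2$. On $[v,v+x_i]$ it has absolute value at least $h$. So, for $u\in V$, the variation of $\varphi_t$ within distance $3\lambda/h$ of $u$ is at least $h/2$. Integrating in $u$ gives \eqref{meas}.

We turn to \eqref{count}. We may assume that $k<\frac432^i$, that is, $e^{-k}>x_i^{4/3}$. On $E_n$, \eqref{stab} gives
\begin{equation*}
U_j(t)\in H_t(i,k)\quad\Longrightarrow\quad U_j(s)\in V_s\big(i,\tfrac12e^{-k/4},2e^{-k}\big).
\end{equation*}
For fixed $s,i,k$, the set on the right is deterministic and has measure $p\le Ce^{-k/2}$. Put $N=C'(ne^{-k/4}+2^i/k)$, with $C'$ large. By Chernoff's bound, the probability that at least $N$ of the $U_j(s)$ fall in this set is at most
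\begin{equation*}
(enp/N)^N\le e^{-kN/4}\le x_i^{C'/4}.
\end{equation*}
For $C'$ large enough, the sum of these probabilities over $s\in\mathcal T_i$, $k<\frac432^i$ and $i\ge i_0$ tends to zero.
\end{proof}

\begin{lemma}\label{lbv}
If the score is in $\mathcal S_3$, then with probability tending to one, for all $t$ and all $i>i_0$,
\begin{equation*}
\#\{j\le n:a_{t,i}(U_j(t))-a_{t,i-1}(U_j(t))>n^{-2}\}\le C .
\end{equation*}
\end{lemma}

\begin{proof}
Note that $x_i\le e^{-\sqrt n}$. Let $j$ be such an index and put $v=U_j(t)$. On $E_n$, \eqref{stab} gives $|U_j(s)-v|<x_i$ and $a_{s,i}(v)-a_{s,i-1}(v)\ge n^{-2}/2$. By the mean value theorem, $a_{s,i}(v)$ and $a_{s,i-1}(v)$ are values of $|\varphi_s|$ at points within $x_{i-1}$ of $v$. So the variation of $\varphi_s$ within distance $2x_{i-1}$ of $U_j(s)$ is at least $n^{-2}/2$.

For fixed $s$ and $j$, Fubini's theorem shows that this has probability at most $Cn^2x_{i-1}=Cn^2x_i^{1/2}$. The probability that it happens for at least $m$ indices is at most $(Cn^3x_i^{1/2})^m\le x_i^{m/4}$. For a large enough constant $m$, the sum over $s\in\mathcal T_i$ and $i>i_0$ tends to zero.
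\end{proof}

\section{Conclusion}\label{sec6}

For continuous paths and jointly continuous scores, the covariance criterion of \cite{lo} holds under a logarithmic modulus of continuity of the score. It therefore applies to the Gini score $2u-1$ and to gap scores such as $(z-u)_+$. For $0<r<1$, none of the three moduli of Theorem \ref{th1} can be weakened. For the indicator of a poverty line, the criterion allows no improvement on the bound $o_P(\sqrt n)$ that continuity of the paths already gives. At the endpoint $r=1$, Remark \ref{rem} covers all the classes considered here except signed, time-dependent scores without a bound on their variation, for which we have not determined the threshold.

\end{document}
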